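# A short proof of the interiority and convergence theorems for logarithmic penalties in optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnans and Guilbaud showed that, when the bounds on a control are replaced by a logarithmic penalty of weight $\varepsilon$, the penalized problem has a solution, which stays at a distance at least of order $\varepsilon$ from the bounds and converges to the optimal control as $\varepsilon\downarrow0$. We give simpler proofs of these results. For linear quadratic problems, with finite or infinite bounds, they follow from one application of the contraction principle. For control-affine systems with finite bounds, smooth data, linear growth and a cost convex in the control, they follow from one descent inequality, the problem being localized around a solution with quadratic growth. No control is truncated, no weak limit is taken, and the penalty functional is never differentiated.

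**Key-words:** Optimal control, logarithmic penalty, interior point methods, contraction principle, successive approximations.

## 1 Introduction

We are concerned with the problem

$$
\operatorname*{Min}_{u\in U_{ad}}\ F(u):=\int_0^T\ell(t,y_u(t),u(t))\,dt+\Phi(y_u(T)),\tag{$P$}
$$

where the state $y_u$ solves $\dot y=f(t,y,u)$, $y(0)=y_0\in\mathbb R^n$, and

$$
U_{ad}:=L^2(0,T;U),\qquad U:=\{x\in\mathbb R^m;\ a_i\le x_i\le b_i\},\qquad -\infty\le a_i<b_i\le+\infty .
$$

On the interior $\Omega$ of $U$, put

$$
\beta(x):=-\sum_{i=1}^m\big[\log(x_i-a_i)+\log(b_i-x_i)\big],\qquad d(x):=\min_i\,\min(x_i-a_i,\ b_i-x_i).
$$

Logarithms involving an infinite bound are omitted, and $\beta=+\infty$ outside $\Omega$. The penalized cost is

$$
F_\varepsilon(u):=F(u)+\varepsilon G(u),\qquad G(u):=\int_0^T\beta(u(t))\,dt .
$$

As $\beta$ lies above its tangents, $G$ is well defined on $L^2$, with values in $(-\infty,+\infty]$.

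A shooting method for the penalized problem requires its solution to keep away from the bounds. This is not automatic, since $G(u)$ can be finite while $\operatorname{ess\,inf}d(u)=0$. Bonnans and Guilbaud [3, Theorems 1 and 2] proved that a solution $u_\varepsilon$ exists and satisfies $d(u_\varepsilon)\ge\varepsilon/k$ for small $\varepsilon$, for linear quadratic problems and for a class of control-affine ones. They also proved its convergence [3, Propositions 2 and 4].

Two routes to such results are known. The first, that of [3], moves a control away from the bounds on the set where it is too close, and estimates each term of the cost by the measure of this set. Existence then comes from weak lower semicontinuity on a smaller box, and convergence from a second weak compactness argument. Comparison arguments of this kind extend to state constraints, see Malisani et al. [9] and Malisani [8]. Neuenhofen and Kerrigan [12, Lemma 2] give a brief argument for the distance estimate, but they take a minimizer as given and need a cost that is Lipschitz in $L^1$. This excludes the linear quadratic problem with an infinite bound.

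The second route, the shortest complete one that we know, is that of Ulbrich and Ulbrich [14] for partial differential equations with finite bounds. One shows that $G$ is weakly lower semicontinuous, extracts a minimizer, justifies its Euler equation in spite of the singularity of $\beta$, and reads the estimate from that equation. For finer properties of the path $\varepsilon\mapsto u_\varepsilon$, see Weiser [15] and Alvarez et al. [1].

On both routes, the work lies in handling controls that may approach the bounds. We avoid it by solving the barrier problem at each time separately, in $\mathbb R^m$, where $\beta$ is a true barrier. In the linear quadratic case this defines a contraction whose fixed point equation is the Euler equation. The coercivity estimate, the semicontinuity of $G$, the extraction of subsequences and the derivation of a necessary condition all disappear. In the nonlinear case, we compare a control with the minimizer of its own penalized Hamiltonian. One inequality then gives existence, interiority and continuity together.

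The tools are classical, and our contribution is only their use here. The contraction is that of Lions and Stampacchia [7], with Moreau's proximal map [11] in place of a projection. (Azmi and De Marchi [2] also apply proximal steps to barrier problems, but keep the barrier in the gradient part.) Pointwise elimination of the control is the basis of the algorithm of Weiser et al. [16]. Lemma 1 is the elementary last step of the second route. Inequality (6) is the duality gap estimate of Fiacco and McCormick [5], see also Bonnans and Silva [4]. The increment formula (8) goes back to Rozonoer [13], and the descent step to Krylov and Chernous'ko [6] and, in damped form, to Mine and Fukushima [10].

Section 2 treats the linear quadratic case and Section 3 the nonlinear one. Neither uses any result of [3].

## 2 Linear quadratic problems

### 2.1 Data and notation

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, and $\|\cdot\|_s$ to $L^s$. We fix a point $c\in\Omega$, also viewed as a constant control, and agree that $1/\infty=0$. The letter $C$ denotes constants independent of $\varepsilon$ and of the controls considered.

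In this section,

$$
\dot y_u=A(t)y_u+B(t)u,\qquad F(u)=\tfrac12\|y_u-\tau\|^2+\tfrac N2\|u-\hat u\|^2,
$$

where $A$ and $B$ are continuous, $N>0$, and $\tau,\hat u\in L^\infty$. The costate $p_u$ solves $-\dot p=A^Tp+y_u-\tau$, $p(T)=0$. By variation of constants, $u\mapsto(y_u,p_u)$ is affine and continuous from $L^2$ into $L^\infty$.

Let $S:L^2\to L^2$ be the linear part of $u\mapsto y_u$. Integration by parts gives $S^*(y_u-\tau)=B^Tp_u$. Expanding the squares, we get

$$
\nabla F(u)=N(u-\hat u)+B^Tp_u,\qquad F(v)\ge F(u)+\langle\nabla F(u),v-u\rangle+\tfrac N2\|v-u\|^2.\tag{1}
$$

The Hessian $NI+S^*S$ of $F$ defines an equivalent scalar product on $L^2$. By the projection theorem, $(P)$ has a unique solution $u^*$.

### 2.2 The penalized solution as a fixed point

The distance to the bounds will come from the following fact about $\mathbb R^m$.

**Lemma 1** *If $x\in\Omega$, $q\in\mathbb R^m$, $\gamma\ge0$ and $\varepsilon>0$ satisfy $\gamma(x-c)+q+\varepsilon\beta'(x)=0$, then*

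$$
\frac1{d(x)}\le\frac{|q|}\varepsilon+\frac1{d(c)}.
$$

**Proof.** If $x_i\ge c_i$, then $x_i-a_i\ge d(c)$. If $x_i<c_i$, then

$$
\frac\varepsilon{x_i-a_i}=\gamma(x_i-c_i)+q_i+\frac\varepsilon{b_i-x_i}\le|q|+\frac\varepsilon{d(c)}.
$$

The argument for $b_i-x_i$ is symmetric. ■

**Theorem 1** *For the linear quadratic problem above and every $\varepsilon>0$, the function $F_\varepsilon$ has a unique minimizer $u_\varepsilon$ over $U_{ad}$. There is $k>0$, independent of $\varepsilon$, such that for all $i$ and almost all $t$,*

$$
a_i+\alpha(\varepsilon)\le u_{\varepsilon,i}(t)\le b_i-\alpha(\varepsilon),\qquad\text{where}\quad\alpha(\varepsilon):=\frac{\varepsilon}{k(1+\varepsilon)}.\tag{2}
$$

**Proof.** *Construction.* Let $L:=N+\|S\|^2$. The map $x\mapsto Lx+\varepsilon\beta'(x)$ acts on each coordinate separately. Its $i$-th component has derivative at least $L$, and runs from $-\infty$ to $+\infty$ on $(a_i,b_i)$. It therefore has a $1/L$-Lipschitz inverse $\pi:\mathbb R^m\to\Omega$.

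The affine map $u\mapsto Lu-\nabla F(u)$ has linear part $\|S\|^2I-S^*S$, which is symmetric and lies between $0$ and $\|S\|^2I$. Applying $\pi$ at each time, we see that

$$
u\longmapsto\pi\big(Lu-\nabla F(u)\big)
$$

is a contraction of $L^2$, of ratio at most $\|S\|^2/L<1$. Its fixed point $u$ takes values in $\Omega$ and satisfies

$$
\nabla F(u)+\varepsilon\beta'(u)=0\quad\text{a.e.}\tag{3}
$$

In particular $\beta'(u)\in L^2$, and (1) becomes

$$
F(u)+\tfrac N2\|v-u\|^2\le F(v)+\varepsilon\langle\beta'(u),v-u\rangle\qquad\text{for all }v\in U_{ad}.\tag{4}
$$

*Optimality.* By convexity, $\beta'(u)\cdot(v-u)\le\beta(v)-\beta(u)$ a.e. The choice $v=c$ shows that $G(u)$ is finite, and then (4) gives

$$
F_\varepsilon(u)+\tfrac N2\|v-u\|^2\le F_\varepsilon(v)\qquad\text{for all }v\in U_{ad}.\tag{5}
$$

So $u$ is the unique minimizer.

*Distance to the bounds.* The $i$-th term of $\beta'(u)\cdot(v-u)$ is $\frac{u_i-v_i}{u_i-a_i}+\frac{v_i-u_i}{b_i-u_i}$. Both fractions are at most $1$, and one of them is nonpositive. Hence (4) also gives

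$$
F(u)+\tfrac N2\|v-u\|^2\le F(v)+mT\varepsilon\qquad\text{for all }v\in U_{ad}.\tag{6}
$$

Taking $v=c$ and using $F\ge0$, we get $\|u\|\le C(1+\varepsilon)$. Thus $q:=N(c-\hat u)+B^Tp_u$ satisfies $\|q\|_\infty\le C(1+\varepsilon)$. Equation (3) reads $N(u-c)+q+\varepsilon\beta'(u)=0$, and Lemma 1 yields (2). ■

**Remark 1** On any interval $0<\varepsilon\le\varepsilon_0$ we have $\alpha(\varepsilon)\ge\varepsilon/(k(1+\varepsilon_0))$, which is the estimate of [3, Theorem 1]. A linear bound with one constant for all $\varepsilon>0$ is impossible in general, since $2\alpha(\varepsilon)\le b_i-a_i$.

Convergence is already contained in (6).

**Proposition 1** *In the setting of Theorem 1:*

(i) $\|u_\varepsilon-u^*\|^2\le2mT\varepsilon/N$.

(ii) $F_\varepsilon(u_\varepsilon)=F(u^*)+O(\varepsilon|\log\varepsilon|)$ *as* $\varepsilon\downarrow0$.

(iii) $\|y_{u_\varepsilon}-y_{u^*}\|_\infty+\|p_{u_\varepsilon}-p_{u^*}\|_\infty\le C\sqrt\varepsilon$.

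**Proof.** Take $v=u^*$ in (6). Since $F(u_\varepsilon)\ge F(u^*)$, we obtain (i), hence (iii), as well as $0\le F(u_\varepsilon)-F(u^*)\le mT\varepsilon$. For $\varepsilon\le1$, the tangent to $\beta$ at $c$ and (i) give $G(u_\varepsilon)\ge-C$, while (2) gives $G(u_\varepsilon)\le2mT|\log\alpha(\varepsilon)|$. This proves (ii). ■

## 3 Nonlinear problems with control-affine dynamics

### 3.1 Assumptions and an increment formula

The bounds are now finite, and $D$ is the diameter of $U$. The running cost is $\ell(y,u)$ and the dynamics are $f(y,u)=A(y)+B(y)u$. We assume:

**(A1)** $\ell$ is $C^2$ and convex in $u$, and $\Phi$ is $C^1$.

**(A2)** $A$ and $B$ are $C^2$, with $|A(y)|\le C(1+|y|)$ and $|B(y)|\le C$.

**(A3)** There are a solution $u^*$ of $(P)$ and $\kappa,r>0$ such that

$$
F(u)\ge F(u^*)+\kappa\|u-u^*\|^2\quad\text{on}\quad K:=\{u\in U_{ad};\ \|u-u^*\|\le r\}.
$$

These are the hypotheses of [3, Section 3], where the differentiability of $\Phi$ is implicit and $u^*$ is also assumed unique. As there, the penalized problem is localized:

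$$
\operatorname*{Min}_{u\in K}\ F_\varepsilon(u).\tag{$P_\varepsilon$}
$$

Let $H(y,u,p):=\ell(y,u)+p\cdot f(y,u)$. The costate $p_u$ solves $-\dot p=H_y(y_u,u,p)$, $p(T)=\Phi'(y_u(T))$. We write

$$
h_u(t,x):=H(y_u(t),x,p_u(t)),
$$

which is a convex function of $x$.

**Lemma 2** *Assume (A1) and (A2). The functions $y_u$ and $p_u$ are bounded and Lipschitz in $t$, uniformly over $u\in U_{ad}$. The map $u\mapsto(y_u,p_u)$ is continuous on $U_{ad}$ from $L^1$ to $L^\infty$. For $u,v\in U_{ad}$,*

$$
\|y_v-y_u\|_\infty\le C\|v-u\|_1,\tag{7}
$$

$$
\Big|F(v)-F(u)-\int_0^T[h_u(t,v(t))-h_u(t,u(t))]\,dt\Big|\le\rho(\|v-u\|_1),\tag{8}
$$

*where $\rho$ is a fixed nondecreasing function with $\rho(\delta)=o(\delta)$ as $\delta\downarrow0$.*

**Proof.** Since $|f|\le C(1+|y|)$ on $\mathbb R^n\times U$, Gronwall's lemma bounds $y_u$, and then $p_u$, whose equation is linear. The equations then bound $\dot y_u$ and $\dot p_u$. As $f$ and $H_y$ are Lipschitz on bounded sets, Gronwall's lemma also gives (7) and

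$$
\|p_v-p_u\|_\infty\le C\|v-u\|_1+C|\Phi'(y_v(T))-\Phi'(y_u(T))|.
$$

This proves the continuity.

Put $z:=y_v-y_u$ and $p:=p_u$. Substitute $\ell=H-p\cdot f$ in $F(v)-F(u)$, and integrate $p\cdot\dot z$ by parts. The expression inside the absolute value in (8) becomes

$$
\int_0^T\big[H(y_v,v,p)-H(y_u,v,p)-H_y(y_u,u,p)\cdot z\big]dt+\big[\Phi(y_v(T))-\Phi(y_u(T))-\Phi'(y_u(T))\cdot z(T)\big].
$$

The integrand is at most $C|z|(|z|+|v-u|)$ in absolute value. The last bracket is $o(|z(T)|)$ uniformly, because $\Phi'$ is uniformly continuous on bounded sets. We conclude with (7). ■

The next lemma is needed only because the constraint $\|u-u^*\|\le r$ may be active in $(P_\varepsilon)$, a case that the proof in [3] does not discuss.

**Lemma 3** *Under (A1)–(A3), $u^*$ has a continuous representative.*

**Proof.** Write $h:=h_{u^*}$. For each $t$, choose a minimizer $x(t)$ of $h(t,\cdot)$ over $U$. Let $I\subset[0,T]$ be a closed interval containing $t$, of length $\delta\le r^2/D^2$. The control $v$ equal to the constant $x(t)$ on $I$, and to $u^*$ elsewhere, belongs to $K$.

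As $h$ is Lipschitz in time, $h(s,x(t))-h(s,u^*(s))\le C\delta$ for almost all $s\in I$. By (A3) and (8),

$$
\kappa\int_I|x(t)-u^*(s)|^2ds\le F(v)-F(u^*)\le C\delta^2+\rho(D\delta)=o(\delta).
$$

So the distance from $x(t)$ to the mean of $u^*$ over $I$ tends to $0$ with $\delta$, uniformly in $I$ and $t\in I$. Applied to the two ends of $I$, this shows that $x$ is continuous. By Lebesgue's differentiation theorem, $x=u^*$ a.e. ■

### 3.2 The penalized solution by descent

We use the continuous representative of $u^*$. For $0<\theta\le1$, the control $v_\theta:=u^*+\theta(c-u^*)$ satisfies $d(v_\theta)\ge\theta d(c)$. Moreover $\beta$ is bounded below, since $U$ is bounded. Therefore

$$
\|v_\theta-u^*\|_\infty\le D\theta,\qquad G(v_\theta)\le C(1+|\log\theta|),\qquad G\ge-C\ \text{ on }U_{ad}.\tag{9}
$$

Fix $\varepsilon>0$. Freezing the state and costate of a control $u$ gives the convex functional

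$$
\Psi_u(v):=\int_0^T\big[h_u(t,v(t))+\varepsilon\beta(v(t))\big]dt .
$$

It involves no dynamics, so we can minimize it one time at a time.

**Lemma 4** *Assume (A1)–(A3), and let $\sigma:=\varepsilon/D^2$. There is an equicontinuous family $(w_u)_{u\in K}$ of elements of $K$ such that*

$$
\Psi_u(w_u)+\sigma\|w_u-u\|^2\le\Psi_u(u),\qquad d(w_u(t))\ge\frac\varepsilon{k(1+\varepsilon)}\quad\text{for all }t,\tag{10}
$$

*with $k$ independent of $u$ and $\varepsilon$.*

**Proof.** For $\lambda\ge0$ and $\xi\in\mathbb R^m$, consider the function

$$
x\longmapsto H(y,x,p)+\varepsilon\beta(x)+\lambda|x-\xi|^2 .
$$

Its Hessian on $\Omega$ is at least $2\sigma I$, and it tends to $+\infty$ at $\partial\Omega$. It thus has a unique minimizer $\Upsilon(y,p,\xi,\lambda)\in\Omega$, and $\Upsilon$ is $C^1$ by the implicit function theorem. Put $w^\lambda(t):=\Upsilon(y_u(t),p_u(t),u^*(t),\lambda)$. Integrating the strong convexity inequality gives, for all $v\in U_{ad}$,

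$$
\Psi_u(w^\lambda)+\sigma\|w^\lambda-v\|^2+\lambda\big(\|w^\lambda-u^*\|^2-\|v-u^*\|^2\big)\le\Psi_u(v).\tag{11}
$$

The parameter $\lambda$ serves to bring $w^\lambda$ into $K$. Take $v=v_\theta$, with $\theta$ fixed so that $\|v_\theta-u^*\|\le r/2$. Since $h_u$ is uniformly bounded, (9) and (11) give

$$
\lambda\big(\|w^\lambda-u^*\|^2-r^2/4\big)\le C_0(1+\varepsilon),
$$

with $C_0>0$ independent of $u$, $\lambda$ and $\varepsilon$. So $w^\lambda\in K$ for $\lambda=2C_0(1+\varepsilon)/r^2$. As $\|w^\lambda-u^*\|$ is continuous in $\lambda$, there is a least $\lambda\ge0$ with $w^\lambda\in K$. We define $w_u:=w^\lambda$ for this value. Then

$$
\lambda\le C(1+\varepsilon),\qquad\text{and either }\lambda=0\text{ or }\|w_u-u^*\|=r.\tag{12}
$$

For $v=u\in K$, the term with the factor $\lambda$ in (11) is therefore nonnegative, which gives the first inequality in (10). Stationarity reads $q+\varepsilon\beta'(w_u)=0$, with

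$$
q:=\nabla_xh_u(t,w_u)+2\lambda(w_u-u^*),\qquad|q|\le C(1+\varepsilon).
$$

Lemma 1, with $\gamma=0$, gives the second inequality. Equicontinuity follows from Lemmas 2 and 3, the bound on $\lambda$, and the uniform continuity of $\Upsilon$ on compact sets. ■

**Theorem 2** *Assume finite bounds and (A1)–(A3). For every $\varepsilon>0$, problem $(P_\varepsilon)$ has a solution. Every solution $u_\varepsilon$ is continuous on $[0,T]$, up to a null set, and satisfies (2) with $k$ independent of $\varepsilon$.*

**Proof.** The value $\mu$ of $(P_\varepsilon)$ is finite, by (9) and the boundedness of $F$. Let $u\in K$ have finite cost, and let $s\in(0,1]$. The control $u+s(w_u-u)$ belongs to $K$. By (8), the convexity of $\Psi_u$, and (10),

$$
\mu\le F_\varepsilon\big(u+s(w_u-u)\big)\le F_\varepsilon(u)-s\sigma\|w_u-u\|^2+\rho\big(s\|w_u-u\|_1\big).\tag{13}
$$

Let $(u_j)$ be a minimizing sequence, and put $w_j:=w_{u_j}$. By (13),

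$$
\sigma\limsup_j\|w_j-u_j\|^2\le\rho(sDT)/s\qquad\text{for every }s\in(0,1].
$$

Letting $s\downarrow0$, we get $\|w_j-u_j\|\to0$. Then (13) with $s=1$ shows that $(w_j)$ is also minimizing.

By Lemma 4, the $w_j$ are equicontinuous and take values in a fixed compact subset of $\Omega$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to some $w\in K$. Both $F$ and $G$ pass to this limit, so $w$ is a solution.

Finally, if $u$ is any solution, the constant sequence $u_j=u$ is minimizing. Hence $u=w_u$ a.e., and $w_u$ is continuous and satisfies (2). ■

**Remark 2** Theorem 2 also holds for the minimization of $F_\varepsilon$ over all of $U_{ad}$, with finite bounds and (A1)–(A2) only. One takes $\lambda=0$ throughout, so that Lemma 3 and the choice of $\lambda$ drop out.

**Proposition 2** *Under the hypotheses of Theorem 2, let $u_\varepsilon$ be any solutions of $(P_\varepsilon)$. As $\varepsilon\downarrow0$:*

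(i) $\|u_\varepsilon-u^*\|^2=O(\varepsilon|\log\varepsilon|)$.

(ii) $F_\varepsilon(u_\varepsilon)=F(u^*)+O(\varepsilon|\log\varepsilon|)$.

(iii) $y_{u_\varepsilon}\to y_{u^*}$ *and* $p_{u_\varepsilon}\to p_{u^*}$ *uniformly on* $[0,T]$.

*Moreover, for small $\varepsilon$, the control $u_\varepsilon$ is $C^1$ and minimizes $h_{u_\varepsilon}(t,\cdot)+\varepsilon\beta$ at every time $t$.*

**Proof.** For small $\varepsilon$, the control $v_\varepsilon$ belongs to $K$, and $F(v_\varepsilon)\le F(u^*)+C\varepsilon$ by (8). With (A3) and (9), we obtain

$$
\kappa\|u_\varepsilon-u^*\|^2-C\varepsilon\le F_\varepsilon(u_\varepsilon)-F(u^*)\le F_\varepsilon(v_\varepsilon)-F(u^*)\le C\varepsilon|\log\varepsilon|.
$$

This proves (i) and (ii), and (iii) follows from Lemma 2.

For small $\varepsilon$ we now have $\|u_\varepsilon-u^*\|<r$. Since $u_\varepsilon=w_{u_\varepsilon}$, (12) forces $\lambda=0$, in which case $\Upsilon$ does not depend on $\xi$. Thus $u_\varepsilon=\Upsilon(y_{u_\varepsilon},p_{u_\varepsilon},c,0)$, which is the stated minimum property. The state and costate of a continuous control are $C^1$, and therefore so is $u_\varepsilon$. ■
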